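# Asymptotically Exact Sample Bounds for Multiperiod Stochastic Inventory Control

Claude

*Autonomous unpublished manuscript*

We consider the $T$-period inventory model with holding cost $h$ and backlogging penalty $b$, in which demand is accessible only through samples and is assumed only to have a finite mean. Levi, Roundy and Shmoys proved that, for independent demands and fixed costs, $O(T^5\epsilon^{-2}\log(T/\delta))$ samples per period yield a policy within a factor $1+\epsilon$ of optimal with probability $1-\delta$.

We give a polynomial-time algorithm that needs $(\frac12+o(1))\,\kappa\,\epsilon^{-2}\log(1/\delta)$ samples per period. Here $\kappa=\kappa(T,b,h)$ is explicit and grows linearly in $T$, and $o(1)$ vanishes as $\epsilon,\delta\to0$, uniformly in all other parameters. The same bound holds per period and state for Markov-modulated demand, whatever the number of states. For that model we prove a matching lower bound, including the leading constant. For independent demands the constant is exact when $b\le h$ or $b\ge Th$, and is within a factor $(1+2/T)^2$ of exact otherwise.

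*Key words:* inventory; sampling; sample complexity; relative error; Markov-modulated demand

*MSC subject classification:* Primary: 90B05; Secondary: 62C20

---

## 1. Introduction

In this paper, we ask how many demand samples are needed to control a multiperiod inventory system nearly optimally. A single commodity is ordered in each of $T$ periods. Leftover stock costs $h$ per unit and period, and unmet demand is backlogged at a cost of $b$ per unit and period. The demand distributions are unknown and may be unbounded. With probability at least $1-\delta$, the policy computed from the samples should have expected cost at most $1+\epsilon$ times the optimum.

Levi, Roundy and Shmoys [7, Theorem 3.5 and Corollary 3.3] showed that, for independent demands, this can be achieved with

$$72\,\frac{T^2}{\epsilon^2}\Big(\frac{b+h}{\min(b,h)}\Big)^2\log\Big(\frac{2T}{\delta}\Big)\sum_{j=1}^t (T-j+1)^2$$

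samples of the demand in period $t$. They also suggested that their approach should extend to Markov-modulated demand.

We shall show that the number of samples required is governed by

$$
\kappa=\begin{cases}
\dfrac{(b+Th)^2}{Tbh}, & b\le h,\\[2ex]
\dfrac{(b+h)^2(b+Th)^2}{4Tb^2h^2}, & h\le b\le Th,\\[2ex]
\dfrac{(b+h)^2}{bh}, & b\ge Th.
\end{cases}\tag{1}
$$

Our algorithm solves the empirical dynamic program for $m$ slightly different critical fractiles and averages the resulting base-stock policies. With $\ell=\log(m/\delta)+5$, it succeeds whenever the number of samples per period is at least

$$2\kappa\ell\Big(\frac{m+1}{2m}\cdot\frac{1+3/\ell}{\epsilon}+50\Big)^2 .$$

Under Markov-modulated demand the same number suffices for each period and state. For $m=1$ the output is a single base-stock policy, and the analysis covers the *sample average approximation* (SAA). For example, if $T=52$, $b=9h$ and $\epsilon=\delta=0.05$, the bound of [7] for the last period is about $2.9\cdot10^{15}$, and ours with $m=1$ is about $2.1\cdot10^{6}$.

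We complement this with lower bounds. As $\epsilon,\delta\to0$, the best possible algorithm needs $(\frac12+o(1))\kappa\epsilon^{-2}\log(1/\delta)$ samples, and SAA needs four times as many. Two modulating states suffice for these lower bounds. Independent demands suffice as well, at a loss of a factor $(1+2/T)^2$ when $h<b<Th$. By (1), a horizon of up to $b/h$ periods therefore requires, to leading order, no more samples per period than a single period does.

The analysis has two main parts. The first is a deterministic inequality that converts first-order information about the $m$ policies into a relative error, with no loss in $T$. The second is an exponential inequality that remains valid although the future base-stock levels are computed from the same samples. No union bound over periods or states is taken.

We now discuss earlier work. For one period, Levi, Perakis and Uichanco [6] improved the dependence on the costs, and Cheung and Simchi-Levi [2] gave a lower bound of matching order. Besbes and Mouchtaki [1] determined the minimax *expected* relative regret for one period. It is attained by mixing two order statistics, and under that criterion SAA has the optimal asymptotic constant.

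For several periods, relative-error guarantees are known for capacitated systems [2] and for structured dynamic programs [3]. To our knowledge, the order $T^5\log T$ of [7] is the best published distribution-free relative-error bound for the present model; see the comparison in [12]. Sharp orders are known for *additive* error under *bounded* demand, through the work of Xie, Ma and Xin [12], Qin, Simchi-Levi and Zhu [9], and Han, Fan, Zhang and Zhou [4]. These do not imply relative-error bounds, because the optimal cost can be arbitrarily small compared with the range of demand.

Several of our tools have precedents. The derivative formula and the shadow dynamic program come from [7]. Following one unit of stock through time is the decomposition of [8]. Rounding derivatives to obtain polynomial running time is the sparsification idea of [2]. Biased empirical dynamic programs and a derivative-based cost decomposition appear in [4]. For deterministic base-stock levels, Lemma 3.2 follows from Hoeffding's argument for $U$-statistics [5]. The lower bounds use Le Cam's two-point method (see [11]).

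Section 2 describes the model and its structural properties. Section 3 presents the algorithm and its analysis, and Section 4 proves the lower bounds.

## 2. Multiperiod Model

At the beginning of period $t=1,\dots,T$ we observe the net inventory $X_t$ and an exogenous state $\xi_t$, which lies in a finite set. We raise the inventory to $Y_t\ge X_t$, the demand $D_t$ occurs, and $X_{t+1}=Y_t-D_t$. The values $X_1$ and $\xi_1$ are given. Conditional on the past, the law of $(D_t,\xi_{t+1})$ depends only on $t$ and $\xi_t$, and the demand has a finite mean. With one state this is the model of [7].

Demands are nonnegative unless stated otherwise. Section 3 also covers demands of either sign, with a different constant.

We identify a policy with its process $Y=(Y_t)$. Its expected cost is

$$J(Y)=\sum_{t=1}^T E\big[h(Y_t-D_t)^++b(D_t-Y_t)^+\big],\qquad h,b>0 .$$

The pointwise maximum, minimum and average of feasible policies are feasible. We rescale the costs so that $b+h=1$, and write $v=bh$. All logarithms are natural.

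*Every function or level with subscript $t$ also depends on the state in period $t$.* We suppress this argument; along a demand path it is always $\xi_t$. Thus $F_t$ is the conditional CDF of $D_t$. For integrable policies $Y\le Y'$,

$$J(Y')-J(Y)=\sum_t E\int_{Y_t}^{Y'_t}(F_t(y)-b)\,dy.\tag{2}$$

### 2.1 Optimal Policies

The *base-stock policy* with levels $S=(S_t)$ sets $Y_t=\max(X_t,S_t)$. For a fractile $q\in(0,1)$, let $g_{T+1}=0$ and

$$g_t(y;q)=F_t(y)-q+E\big[g_{t+1}(y-D_t;q)^+\big],\qquad R_t(q)=\min\{y:g_t(y;q)\ge0\}.\tag{3}$$

The expectation is conditional on the state in period $t$. By induction, $g_t$ is bounded, nondecreasing and right-continuous in $y$, and nonincreasing in $q$. It tends to $-q$ at $-\infty$ and has a positive limit at $+\infty$. Hence $R_t(q)$ is finite and nondecreasing in $q$.

The function $g_t(\cdot;b)$ is the right-hand derivative of the convex optimal cost-to-go after ordering. Consequently the base-stock policy $Y^*$ with levels $R_t=R_t(b)$ is optimal. This is the standard backward induction of [7, Section 3.1], with the state carried along (see also [10]). We write

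$$J^*=J(Y^*)=h\mathcal H+b\mathcal B,\qquad \mathcal H=\sum_tE(Y_t^*-D_t)^+,\qquad \mathcal B=\sum_tE(D_t-Y_t^*)^+ .$$

### 2.2 Runs

**Definition 2.1** *Fix levels $S$, a period $t$, its state, and $y\in\mathbb R$. Let $y_t=y$ and $y_{s+1}=y_s-D_s$. The* run *from $(t,y)$ consists of period $t$ and the following periods $s\le T$ for as long as $y_s\ge S_s$. Let $n\ge1$ be its length, let $L$ be the number of its periods with $D_s\le y_s$, and let $B=n-L$.*

An extra unit ordered at level $y$ adds the holding cost $c=hL$ and saves the backlogging cost $c'=bB$. The shadow derivative $g^S_t(y;q)=E[L-qn]$ satisfies

$$g^S_t(y;q)=F_t(y)-q+E\big[\mathbb 1(y-D_t\ge S_{t+1})\,g^S_{t+1}(y-D_t;q)\big],\tag{4}$$

where the last term is absent for $t=T$. Comparing (3) and (4) by induction gives

$$g_t^S(y;q)\le g_t(y;q),\quad\text{with equality if }S=R(q).\tag{5}$$

If demands are nonnegative, then $g_t(y;q)<0$ for $y<0$, so $R_t(q)\ge0$. The same will hold for the levels computed from samples. A run then ends as soon as $D_s>y_s$, and so $B\le1$.

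We choose $\alpha,\beta,\sigma>0$ as follows.

| Case | $\sigma^2$ | $\alpha$ | $\beta$ |
|---|---|---|---|
| $b\le h$ | $Tbh$ | $b+Th$ | $b+Th$ |
| $h\le b\le Th$ | $Th^2$ | $(T+1)h$ | $b+Th^2/b$ |
| $b\ge Th$ | $bh$ | $b+h$ | $b+h$ |
| demands of either sign | $Tbh$ | $T\max(b,h)+\min(b,h)$ | equal to $\alpha$ |

From now on $\kappa=(\alpha+\beta)^2/(4\sigma^2)$. In the first three rows this equals (1).

**Lemma 2.1** *Every run satisfies $c\le\alpha$, $c'\le\beta$ and*

$$c^2+c'^2\le\alpha c+\beta c'-\sigma^2.\tag{6}$$

*Moreover, $\alpha+\beta\ge\sigma^2/v$ and $\max(T/b,\,1/h)\le5\kappa$.*

**Proof.** The function $z+\sigma^2/z$ is convex. Checking the endpoints shows that it is at most $\alpha$ on $[h,Th]$. It is at most $\beta$ at $z=b$, and on all of $[b,Tb]$ in the last row. Thus $c^2+\sigma^2\le\alpha c$ if $c>0$, and $c'^2+\sigma^2\le\beta c'$ if $c'>0$. At least one of $c,c'$ is positive, which proves the claims about runs.

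We also obtain $\alpha\ge\max(Th,\sigma^2/h)$ and $\beta\ge\max(b,\sigma^2/b)$. Hence $\alpha+\beta\ge\sigma^2/v$, and

$$\kappa\ge\max\Big(\frac{\alpha\beta}{\sigma^2},\frac{\alpha^2}{4\sigma^2}\Big)\ge\max\Big(\frac{Th}b,\frac bh,\frac T4\Big).$$

Finally, $T/b=T+Th/b$ and $1/h=1+b/h$. □

The next lemma compares two policies through the levels at which their disagreements begin.

**Lemma 2.2** *Let $Y\le Y'$ be integrable policies with starting inventories $X_t\le X'_t$. Put $A_t=[\max(Y_t,X'_t),\,Y'_t)$ and $\Delta(q)=\sum_tE\int_{Y_t}^{Y'_t}(F_t(y)-q)\,dy$.*

*(i) We have $\Delta(q)\le\sum_tE\int_{A_t}g_t(y;q)^+\,dy$.*

*(ii) Suppose that, for every $t$ and $y\in[X_t,X'_t)$, we have $y\ge Y_t$ if and only if $y\ge S_t$. Then $\Delta(q)=\sum_tE\int_{A_t}g^S_t(y;q)\,dy$.*

**Proof.** Both (3) and (4) have the form $f_t(y)=F_t(y)-q+E\,\psi_{t+1}(y-D_t)$ with $\psi_{T+1}=0$. The interval $[Y_t,Y'_t)$ is known before $D_t$, and shifting it by $-D_t$ gives $[X_{t+1},X'_{t+1})$. Since $X_1=X_1'$,

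$$\Delta(q)=\sum_tE\Big[\int_{Y_t}^{Y'_t}f_t-\int_{X_t}^{X'_t}\psi_t\Big].$$

Note that $A_t=[Y_t,Y'_t)\setminus[X_t,X'_t)$. For (i), take $f_t=g_t$ and $\psi_t=g_t^+$, so that $\psi_t\ge\max(f_t,0)$. For (ii), take $f_t=g^S_t$ and $\psi_t=\mathbb 1(y\ge S_t)g_t^S$. The hypothesis says that the two integrals cancel outside $A_t$. □

**Lemma 2.3** *For every $q\in(0,1)$, we have $q\sum_tE(Y^*_t-R_t(q))^+\le\mathcal H$.*

**Proof.** Let $a_t=E\int_{-\infty}^{Y^*_t}g_t(y;q)^+dy$ and $a_{T+1}=0$. Integrate (3) over $[R_t(q),Y^*_t)$ and use $Y^*_t-D_t\le Y^*_{t+1}$. This gives

$$a_t\le E\int_{[R_t(q),Y_t^*)}(F_t-q)+a_{t+1}.$$

Since $a_1\ge0$, the expected integrals on the right have a nonnegative sum. The claim follows from $E\int_{-\infty}^{Y^*_t}F_t=E(Y^*_t-D_t)^+$. □

## 3. Approximate Base-Stock Levels

For each period and state, a black box supplies $N$ samples of $(D_t,\xi_{t+1})$, and all samples are independent. We write $\Pr$ and $\mathbb E$ for probability and expectation over the samples. The symbol $E$ always refers to a fresh demand path from the true model, with the samples held fixed. The symbols $\hat E$ and $\hat F_t$ refer to the model in which each conditional law is replaced by its empirical distribution.

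### 3.1 An Algorithm

Fix an integer $m\ge1$ and $0<\delta<1$. Set

$$\ell=\log\frac m\delta+5,\quad u=\sqrt{\frac{2\kappa\ell}N},\quad \gamma=u\Big(1+\frac2\ell+20u\Big),\quad \Gamma=\gamma v,\quad \eta=\frac{uv}\ell,\quad \omega=\frac{m+1}{2m}.$$

We assume throughout this section that $u\le1/50$. Together with Lemma 2.1, this gives

$$\gamma\le1.8u,\qquad Nb/T\ge1000\ell,\qquad Nh\ge1000\ell.\tag{7}$$

The algorithm uses the fractiles

$$q_j=b+\Gamma\Big(\frac{2j}{m+1}-1\Big),\qquad j=1,\dots,m.$$

For each $j$ it starts from $\hat g^j_{T+1}=0$ and computes

$$\hat g^j_t(y)=\Big\lfloor\hat F_t(y)-q_j+\hat E\big[\hat g^j_{t+1}(y-D_t)^+\big]\Big\rfloor_\eta,\qquad \hat R^j_t=\min\{y:\hat g_t^j(y)\ge0\},$$

where $\lfloor\cdot\rfloor_\eta$ rounds down to a multiple of $\eta$. Let $Y^j$ be the base-stock policy with levels $\hat R^j$. The output is $Y^{\rm av}=\frac1m\sum_jY^j$. To execute it, one tracks $m$ virtual inventories and orders the average of their orders.

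Each $\hat g_t^j$ is a nondecreasing step function with $O(T/\eta)$ jumps, and $1/\eta\le N$ by Lemma 2.1. An update merges $N$ shifted functions of this kind. The algorithm therefore uses $O(mT^2N^2\log(TN))$ arithmetic operations and comparisons per state. The analysis below also holds if the rounding is omitted, in which case $m=1$ gives exactly the SAA policy.

As in Section 2.1, the levels are finite and $\hat R^1\le\dots\le\hat R^m$, so $Y^1\le\dots\le Y^m$. The induction behind (5), with a rounding loss in $[0,\eta]$ per period, gives the following for runs from $(t,y)$:

$$\hat E[L-(q_j+\eta)n]\le\hat g^j_t(y)\ \text{ under every }S,\qquad \hat g^j_t(y)\le\hat E[L-q_jn]\ \text{ under }S=\hat R^j.\tag{8}$$

**An overview of the analysis.** We would like each $\hat R^j$ to behave as if its fractile were accurate to within $\Gamma$. The violations of this property are

$$Z^{j+}_t(y)=\mathbb 1(y<\hat R^j_t)\,g_t(y;q_j+\Gamma)^+,\qquad Z^{j-}_t(y)=\mathbb 1(y\ge\hat R^j_t)\,\big(-g_t^{\hat R^j}(y;q_j-\Gamma)\big)^+ .$$

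They matter only on the interval $\hat I_t=[\min(R_t,\hat R^1_t),\,\max(R_t,\hat R_t^m))$. Let

$$\mathcal E^{j\pm}=\sum_tE\int_{\hat I_t}Z_t^{j\pm}(y)\,dy,\qquad \mathcal E=\sum_{j=1}^m(\mathcal E^{j+}+\mathcal E^{j-}).$$

Lemma 3.1 bounds the excess cost in terms of $\mathcal E$. Lemmas 3.2 and 3.3 control the violation at a fixed point. Lemma 3.4 shows that the intervals $\hat I_t$ are short compared with $J^*/v$, which allows us to integrate the pointwise bound.

### 3.2 From First-Order Information to Relative Error

**Lemma 3.1** *For every realization of the samples,*

$$\frac1m\sum_{j=1}^mJ(Y^j)-J^*\le\frac{\omega\gamma}{1-2\gamma}(J^*+\mathcal E)+\mathcal E .$$

**Proof.** Let $\overline Y^j=\max(Y^*,Y^j)$ and $\underline Y^j=\min(Y^*,Y^j)$, with $\overline Y^0=\underline Y^{m+1}=Y^*$. For $j=1,\dots,m$ define

$$\Delta_j^+=J(\overline Y^j)-J(\overline Y^{j-1}),\qquad M_j^+=\sum_tE\big[\overline Y^j_t-\overline Y_t^{j-1}\big],$$

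$$\Delta_j^-=J(\underline Y^j)-J(\underline Y^{j+1}),\qquad M_j^-=\sum_tE\big[\underline Y^{j+1}_t-\underline Y_t^{j}\big].$$

The cost in period $t$ depends on the policy only through $Y_t$, so $J(Y^j)+J^*=J(\overline Y^j)+J(\underline Y^j)$. Telescoping gives

$$\frac1m\sum_jJ(Y^j)-J^*=\sum_j\Big(\frac{m+1-j}m\,\Delta_j^++\frac jm\,\Delta_j^-\Big).\tag{9}$$

First apply Lemma 2.2(i) to $\overline Y^{j-1}\le\overline Y^j$ with $q=q_j+\Gamma$. A point $y\in A_t$ satisfies $y\ge Y_t^*\ge R_t$ and $X^j_t\le y<Y^j_t$, so $y<\hat R^j_t$. By (2),

$$\Delta_j^+\le\frac{2\Gamma j}{m+1}M_j^++\mathcal E^{j+}.\tag{10}$$

Next consider the pair $\underline Y^j\le\underline Y^{j+1}$. If $y\in[X_t,X'_t)$ for this pair, then $X^j_t\le y<X^*_t\le Y^*_t$. Hence $y\ge\underline Y^j_t$ if and only if $y\ge\hat R^j_t$, and Lemma 2.2(ii) applies with $S=\hat R^j$.

A point $y\in A_t$ satisfies $\underline Y_t^j\le y<Y^*_t$, so $y\ge Y^j_t\ge\hat R_t^j$. It also lies in $[X^*_t,Y^*_t)$ or, when $j<m$, in $[X_t^{j+1},Y_t^{j+1})$. Therefore $y<\max(R_t,\hat R^m_t)$. Taking $q=q_j-\Gamma$, we get

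$$\Delta_j^-\le\frac{2\Gamma(m+1-j)}{m+1}M_j^-+\mathcal E^{j-}.\tag{11}$$

Let $M^\pm=\sum_jM_j^\pm$. Since $j(m+1-j)\le(m+1)^2/4$, the right side of (9) is at most $\omega\gamma v(M^++M^-)+\mathcal E$.

It remains to bound $M^\pm$. Writing $F_t-b=h-(1-F_t)$ in (2) shows that $\sum_j\Delta^+_j\ge hM^+-\mathcal B$. Directly from (2), $\sum_j\Delta_j^-\ge bM^--\mathcal H$. Summing (10) and (11) over $j$ then gives

$$(h-2\Gamma)M^+\le\mathcal B+\sum_j\mathcal E^{j+},\qquad(b-2\Gamma)M^-\le\mathcal H+\sum_j\mathcal E^{j-}.$$

Multiply these by $b$ and $h$, respectively, and add. We obtain $(1-2\gamma)v(M^++M^-)\le J^*+\mathcal E$, and the lemma follows. □

### 3.3 Sampling Errors

Call random levels $S$ *backward adapted* if each $S_t$ depends only on the samples of periods $t,\dots,T$. Deterministic levels and the levels $\hat R^j$ have this property. The next lemma shows that such dependence costs only a constant per period of the run in the exponent.

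**Lemma 3.2** *Let $S$ be backward adapted and let $W=a_1L+a_2n$ for constants $a_1,a_2$. Suppose that $|W|\le r$ on every run under $S$, and let $\lambda\ge2r+\log2$. Then, for the run from any fixed period, state and level,*

$$\mathbb E\left[\frac{\exp\big(\hat E[NW-\lambda n]\big)}{(E\,e^W)^N}\right]\le1 .$$

**Proof.** For the run from $(t,y)$, let $\Phi_t(y)=Ee^W$, $\Psi_t(y)=\hat E[NW-\lambda n]$ and $Q_t(y)=e^{\Psi_t(y)}/\Phi_t(y)^N$. Put $Q_{T+1}=1$. We prove $\mathbb EQ_t(y)\le1$ for all states and levels by backward induction.

Let $d$ denote a demand in period $t$ together with the next state. If the run continues after $d$, let $\Phi'(d),\Psi'(d),Q'(d)$ be the values of $\Phi_{t+1},\Psi_{t+1},Q_{t+1}$ at $y-d$. Otherwise let them be $1,0,1$. Put $w(d)=a_1\mathbb 1(d\le y)+a_2$ and $\varphi(d)=e^{w(d)}\Phi'(d)$. Then

$$\Phi_t(y)=E\varphi(D_t),\qquad\Psi_t(y)=-\lambda+\sum_d\big(w(d)+\Psi'(d)/N\big),$$

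where the sum is over the $N$ samples of the given period and state. Since $\varphi$ is a conditional expectation of $e^W$, it takes values in $[e^{-r},e^r]$.

Let $\mathcal G$ be generated by the samples of periods after $t$. It determines the functions $\varphi,\Psi',Q'$, and is independent of the samples in the sum. Using $e^{w+\Psi'/N}=\varphi\,(Q')^{1/N}$ and Jensen's inequality,

$$\mathbb E[Q_t(y)\mid\mathcal G]=e^{-\lambda}\left(\frac{E[\varphi\,(Q')^{1/N}]}{E\varphi}\right)^N\le e^{-\lambda}\frac{E[\varphi\,Q']}{E\varphi}\le\frac12E\big[1+Q_{t+1}(y-D_t)\big].$$

Taking expectations completes the induction. □

**Lemma 3.3** *Fix $j$, a sign, a period, a state and a level $y$, and let $Z=Z_t^{j\pm}(y)$. Then*

$$\mathbb E\big[\mathbb 1(Z>0)\,e^{Z/(2\eta)}\big]\le e^{-\ell}.$$

**Proof.** For the sign $+$ consider runs under $S=R(q_j+\Gamma)$, and for the sign $-$ consider runs under $S=\hat R^j$. Let

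$$W=\pm(L-q_jn)-2\eta n .$$

On the event $Z>0$, relations (8) and (5) give

$$\hat EW\le-\eta\,\hat En,\qquad EW=Z+(\Gamma-2\eta)En=Z+u(1+20u)\,v\,En.\tag{12}$$

We first bound the second moment of $W$. Write $W=\pm((1-q')L-q'B)$, where $q'=q_j\pm2\eta$, and let $\chi=1+2\gamma$. Since $|q'-b|\le2\Gamma$, we have $0<q'\le\chi b$ and $0<1-q'\le\chi h$. By Lemma 2.1,

$$|W|\le\chi(\alpha+\beta),\qquad W^2\le\chi^2(\alpha c+\beta c'-\sigma^2).$$

Also $\alpha c+\beta c'=\big(\alpha hq'+\beta b(1-q')\big)n\pm(\alpha h-\beta b)W$. On the event $Z>0$ we have $EW>0$, and hence

$$EW^2\le\chi^2\big[(\alpha+\beta)(\chi v\,En+EW)-\sigma^2\big].\tag{13}$$

Now let $s=2u/(\alpha+\beta)$, $r=2u\chi$ and $K=\chi^2e^r$. Then

$$|sW|\le r,\qquad 2r+\log2\le1,\qquad \frac{s^2\sigma^2}2=\frac\ell N,\qquad Ns=\frac{(\alpha+\beta)\ell}{\sigma^2u}\ge\frac1\eta .$$

From $e^{-x}\le1-x+e^{|x|}x^2/2$ and (13), on the event $Z>0$,

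$$Ee^{-sW}\le1-s\big[(1-uK)EW-uK\chi v\,En\big]-\ell/N.$$

By (7) and $u\le1/50$, we have $K\le e^{9.35u}\le1.21$ and

$$K\chi\le e^{13u}\le1+15u\le(1-uK)(1+20u).$$

Together with (12), this shows that the square bracket is at least $(1-uK)Z\ge Z/2$. Therefore, on the event $Z>0$,

$$(Ee^{-sW})^{-N}\ge e^{\ell+Z/(2\eta)},\qquad \hat E[-NsW-n]\ge(Ns\eta-1)\hat En\ge0 .$$

Applying Lemma 3.2 to $-sW$ with $\lambda=1$ proves the claim. □

Since demand may be unbounded, we still have to locate $\hat I_t$. For integers $k\ge1$, define

$$\pi_k=\tfrac14be^{-2k},\qquad z^k_t=\min\{y:1-F_t(y)\le\tfrac14he^{-2k}\},\qquad I_t^k=[R_t(\pi_k),\,z_t^k).$$

These intervals increase with $k$ and do not depend on the samples. Also $R_t(\pi_k)\le R_t\le z^k_t$, because $F_t(z^k_t)\ge b$.

**Lemma 3.4** *For every $k\ge1$:*

*(i) $\sum_tE|I_t^k|\le4e^{2k}J^*/v$.*

*(ii) For every period and state, and every $y\notin I_t^k$, we have $\Pr(y\in\hat I_t)\le e^{-250k\ell}$.*

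**Proof.** We have $|I^k_t|\le(Y^*_t-R_t(\pi_k))^++(z_t^k-Y_t^*)^+$. By Lemma 2.3, the first terms have expected sum at most $4e^{2k}\mathcal H/b$. Since $1-F_t>\frac14he^{-2k}$ below $z^k_t$, the second terms have expected sum at most $4e^{2k}\mathcal B/h$. This proves (i).

For (ii), first let $y\ge z_t^k$. If $y\in\hat I_t$, then $y<\hat R_t^m$, and so $\hat F_t(y)<q_m\le1-h/2$. Thus at least $Nh/2$ samples exceed $y$, while the expected number is at most $Nhe^{-2k}/4$. By the Chernoff bound and (7), this has probability at most $(e^{1-2k}/2)^{Nh/2}\le e^{-500k\ell}$.

Now let $y<R_t(\pi_k)$, and consider runs under $\hat R^1$. By (5), $EL\le\pi_kEn$. The variable $x=\frac kT(L-bn/4)$ satisfies $|x|\le k$, so

$$e^x\le1+e^{-k}x+(e^k-e^{-k})x^+\le1+\frac kT\Big(e^kL-\frac{e^{-k}bn}4\Big).$$

It follows that $Ee^x\le1$. Let $W=\frac kT(L-bn/2)$. Then $|W|\le k$, and $n\ge1$ gives $Ee^W\le e^{-kb/(4T)}$.

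If $y\in\hat I_t$, then $y\ge\hat R^1_t$. Since $b/2+3T/N\le q_1$ by (7), relation (8) gives

$$\hat E[NW-3kn]\ge\frac{Nk}T\hat E[L-q_1n]\ge0.$$

Lemma 3.2 with $\lambda=3k$ bounds the probability of this event by $e^{-Nkb/(4T)}\le e^{-250k\ell}$. □

### 3.4 The Number of Samples

We can now prove the main upper bound.

**Theorem 3.1** *Let the demands be independent or Markov-modulated, with finite means. Suppose that $u=\sqrt{2\kappa\ell/N}\le1/50$. Then, with probability at least $1-\delta$,*

$$J(Y^{\rm av})\le\frac1m\sum_{j=1}^mJ(Y^j)\le\Big[1+\frac{m+1}{2m}\,u\Big(1+\frac3\ell+27u\Big)\Big]J^* .$$

*Here $\kappa$ is given by (1) for nonnegative demands, and equals $(T\max(b,h)+\min(b,h))^2/(Tbh)$ for demands of either sign.*

**Proof.** The first inequality is the convexity of $J$. For the second, note that $x\le e^{x-1}$ and $x^2\le4e^{x-2}$ for $x\ge0$. Lemma 3.3 therefore gives $\mathbb EZ\le2\eta e^{-1-\ell}$ and $\mathbb EZ^2\le\eta^2$ for each $Z=Z^{j\pm}_t(y)$.

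For $y\notin I^k_t$, the Cauchy–Schwarz inequality and Lemma 3.4(ii) give $\mathbb E[Z\,\mathbb 1(y\in\hat I_t)]\le\eta e^{-125k\ell}$. In particular, points outside $\bigcup_kI_t^k$ contribute nothing. Integrating over $I^1_t$ and the sets $I_t^{k+1}\setminus I_t^k$, and using Lemma 3.4(i),

$$\mathbb E\,\mathcal E^{j\pm}\le\frac{\eta J^*}v\Big(8e^{1-\ell}+\sum_{k\ge1}4e^{2k+2-125k\ell}\Big)\le22\,e^{-\ell}\,\frac u\ell\,J^* .$$

There are $2m$ such terms, and $44me^{-\ell}=44e^{-5}\delta\le0.3\,\delta$. By Markov's inequality, $\mathcal E\le0.3(u/\ell)J^*$ with probability at least $1-\delta$. (If $J^*=0$, then $\mathcal E=0$ almost surely.)

By (7), $\gamma/(1-2\gamma)\le\gamma+7u^2\le0.04$. On the above event, Lemma 3.1 bounds the excess cost by

$$\Big(\omega(\gamma+7u^2)+0.312\,\frac u\ell\Big)J^*\le\omega u\Big(1+\frac3\ell+27u\Big)J^*,$$

where we used $\omega\ge1/2$. □

**Corollary 3.1** *Let $\epsilon>0$. The algorithm computes a policy of expected cost at most $(1+\epsilon)J^*$ with probability at least $1-\delta$ whenever*

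$$N\ge2\kappa\ell\Big(\frac{m+1}{2m}\cdot\frac{1+3/\ell}\epsilon+50\Big)^2,\qquad\ell=\log\frac m\delta+5 .$$

**Proof.** The hypothesis says that $\omega u(1+3/\ell)\le\epsilon(1-50u)$. This implies $u\le1/50$ and $27\omega u^2\le27\epsilon u$. Now apply Theorem 3.1. □

For $m=1$ the conclusion is that of [7, Theorem 3.5], with $O(T\epsilon^{-2}\log(2/\delta))$ samples per period for fixed costs and $\epsilon\le1$. For $m>1$ the policy $Y^{\rm av}$ is deterministic but need not be a base-stock policy. One may instead follow one of the $m$ base-stock policies chosen uniformly at random, with the expected cost taken over this choice as well. We have not optimized the lower-order constants.

## 4. Lower Bounds

Call an algorithm, possibly randomized, *$(\epsilon,\delta)$-accurate* on a class of instances if, on each of them, its policy has expected cost at most $(1+\epsilon)J^*$ with probability at least $1-\delta$. As before, $N$ is the number of samples per period and state. We consider two classes with nonnegative demands: independent demands, and Markov-modulated demands with a given number of states, at least two.

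Let $\tau=1+2/T$ for independent demands with $h<b<Th$, and let $\tau=1$ in all other cases. Note that $\tau\le2$.

**Theorem 4.1** *Let $0<\epsilon<1/8$ and $0<\delta<1/2$, and put*

$$\Lambda=\Big[\Big(\sqrt{2(1-8\epsilon)\log(1/(2\delta))}-1\Big)^+\Big]^2 .$$

*For all $T,b,h$, every $(\epsilon,\delta)$-accurate algorithm has $N\ge\kappa\Lambda/(4\tau^2\epsilon^2)$. If SAA is $(\epsilon,\delta)$-accurate, then $N\ge\kappa\Lambda/(\tau^2\epsilon^2)$.*

**Proof.** We build instances whose runs attain equality in (6). The only randomness is an outcome $o\in\{0,1,2\}$ in period 1. Associate with these outcomes the pairs $(c,c')=(Th,0)$, $(h,0)$ and $(0,b)$, respectively. Let $P$ give them the probabilities

$$
(p_0,p_1,p_2)=\begin{cases}
\big(\frac b{b+Th},\ 0,\ \frac{Th}{b+Th}\big),& b\le h,\\[1ex]
\big(\frac{Th-b}{(T-1)(b+Th)},\ \frac{T(b-h)}{T-1},\ \frac{2Th^2}{b+Th}\big),& h<b<Th,\\[1ex]
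(0,\ b,\ h),& b\ge Th.
\end{cases}
$$

Put $f=c-c'$ and $V=2\sigma^2/(\alpha+\beta)$. Substitution, using $b+h=1$, shows that the probabilities sum to one and that

$$E_Pc=E_Pc'=V,\qquad E_Pf^2=\sigma^2 .$$

For $0<\rho\le8\epsilon$, let $a=\rho/(\alpha+\beta)$, so that $|af|\le\rho<1$. Define two distributions by $P_\pm(o)=P(o)(1\pm af(o))$.

*The instances.* Let $X_1=0$. In the first construction, $D_1=\mathbb 1(o=2)$ and there are two possible next states. Outcome 0 leads to a state in which all later demands are zero. Outcome 1 leads to a state in which $D_2=1$ and all demands after that are zero. Outcome 2 may lead to either state. If $p_0=0$ or $p_1=0$, one state suffices and the demands are independent.

For independent demands with $h<b<Th$ we use a second construction: $D_1=o$, $D_2=1$, and all later demands are zero. Let $y_0=0$ in the first construction and $y_0=1$ in the second.

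Let $U_\pm(y)$ be the expected cost under $P_\pm$ of ordering up to $y$ in period 1 and continuing optimally. These functions are convex. For $0\le x\le1$,

$$U_\pm(y_0+x)=y_0\,hP_\pm(0)+x\big(V\pm aE_Pc^2\big)+(1-x)\big(V\mp aE_Pc'^2\big).$$

Thus $U_\pm$ has slope $\pm a\sigma^2=\pm\rho V/2$ on $[y_0,y_0+1]$. Since $hP_\pm(0)\le2hp_0\le2V/T$, the two optimal costs satisfy

$$J^*_+\le U_+(y_0)<\tau V,\qquad J^*_-\le U_-(y_0+1)<\tau V .$$

The convex function $U_++U_-$ is constant on $[y_0,y_0+1]$, so it is minimized there. Hence the excess costs of any policy on the two instances sum to at least $U_-(y_0)-U_-(y_0+1)=\rho V/2$. With $\rho=4\tau\epsilon$, no policy is within a factor $1+\epsilon$ of optimal on both.

All demands are integers, so SAA orders up to an integer level. This level is either at least $y_0+1$ or at most $y_0$. By convexity, the excess cost on one of the two instances alone is then at least $\rho V/2$. For SAA we may therefore take $\rho=2\tau\epsilon$.

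*The testing bound.* In either case, every output fails on at least one of the instances. Only the outcomes $o_1,\dots,o_N$ distinguish them. With $f_i=f(o_i)$, accuracy implies

$$2\delta\ge\sum_{o_1,\dots,o_N}\min(P_+^{N},P_-^{N})=E_P\min_\pm\prod_{i=1}^N(1\pm af_i).$$

For $|x|\le\rho$ we have $\log(1+x)\ge x-x^2/(2(1-\rho))$. Let $\zeta=a\sigma\sqrt N$, so that $aE_P|\sum_if_i|\le\zeta$ and $a^2E_P\sum_if_i^2=\zeta^2$. By Jensen's inequality,

$$\log\frac1{2\delta}\le\zeta+\frac{\zeta^2}{2(1-\rho)}\le\frac{(\zeta+1)^2}{2(1-8\epsilon)} .$$

Thus $\zeta^2\ge\Lambda$. Since $N=4\kappa\zeta^2/\rho^2$, the two choices of $\rho$ give the two bounds. □

Let $N^*$ be the smallest $N$ for which some algorithm is $(\epsilon,\delta)$-accurate on the class under consideration. Let $N^{\rm SAA}$ be the smallest $N$ for which SAA is.

**Corollary 4.1** *As $\epsilon,\delta\to0$, uniformly in $T$, $b$, $h$ and the number of states,*

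$$N^*=\Big(\frac12+o(1)\Big)\frac{\kappa}{\epsilon^2}\log\frac1\delta,\qquad N^{\rm SAA}=\big(2+o(1)\big)\frac{\kappa}{\epsilon^2}\log\frac1\delta,$$

*with $\kappa$ given by (1). This holds for Markov-modulated demands, and for independent demands when $b\le h$ or $b\ge Th$. For independent demands with $h<b<Th$, both expressions are upper bounds, and they are lower bounds after division by $(1+2/T)^2$.*

**Proof.** For the upper bounds apply Corollary 3.1, with $m=\lceil\log(1/\delta)\rceil$ for $N^*$, and with $m=1$ and no rounding for SAA. In both cases $\ell=(1+o(1))\log(1/\delta)$. The lower bounds follow from Theorem 4.1, because $\Lambda=(2+o(1))\log(1/\delta)$. All error terms are bounded by functions of $\epsilon$ and $\delta$ alone. □

In particular, the constant is exact for independent demands at every cost ratio if also $T\to\infty$. We have not determined it for independent demands at a fixed $T$ with $h<b<Th$. We also do not know whether a single deterministic base-stock policy can always attain the factor $\frac12$.
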